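# Local approximation schemes for Economic Lot-Sizing in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the continuous-time Economic Lot-Sizing (**ELS**) model of Telha and Van Vyve, the data are accessed through oracles, and the known approximation schemes construct a whole production plan. We ask how many oracle calls it takes to name just the first setup after a given time, when the answers for different times are computed independently and must still form one near-optimal plan. We assume exact oracles, including one that balances setup and holding costs forwards and backwards in time. We also assume a known bound $U$ on the ratio of the horizon to the shortest balanced cycle. For setup costs in $[1,K_{\max}]$, we give a deterministic $(1+\epsilon)$-approximation with
$$O(\epsilon^{-2}+\epsilon^{-1}\log\log K_{\max})+2^{(1+o(1))\log^*U}$$
calls per answer. It looks at most $O(\epsilon^{-1}\log^*U)+2^{(1+o(1))\log^*U}$ cycles away from the query. For constant setup cost we prove essentially matching lower bounds. Deterministic algorithms need $\Omega(\epsilon^{-2})$ calls when $U\ge C/\epsilon$. For any fixed ratio, even a randomized algorithm must make $2^{(1-o(1))\log^*U}$ calls or look that many cycles away. If it may look anywhere, it still needs $\Omega(\log^*U)$ calls.

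## 1 Introduction

The Economic Order Quantity (**EOQ**) model and the Economic Lot-Sizing (**ELS**) model [Wagner and Whitin (1958)] both weigh a fixed charge per order against the cost of stock. Their solutions are consulted in different ways. In **EOQ**, a formula gives the first order after any date. In **ELS**, that order comes out of a computation over the entire horizon. Telha and Van Vyve (2014) study a continuous-time generalization of both. Their algorithms work serially from time $0$, and the number of oracle calls grows with the size $\sigma$ of the instance.

We ask which of the two behaviors this generalization inherits: can the next setup be found without planning the horizon? The difficulty is consistency. Two planners who start at nearby times and apply the same rule will typically propose different setups, and a plan containing every such proposal can be arbitrarily expensive.

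An instance consists of integrable demand and holding cost rates $d,h\ge0$ on $[0,T]$ and a continuous setup cost $K:[0,T]\to[1,K_{\max}]$. We take the upper bound $K_{\max}$ to be at least $4$. A solution is a sequence of setups $0=s_1<\dots<s_n<s_{n+1}=T$, where $T$ only marks the end. Its cost is $\sum_{i\le n}\big(K(s_i)+H(s_i,s_{i+1})\big)$, with
$$H(s,t)=\int_s^t h(v)\int_v^t d(w)\,dw\,dv .$$
The minimum cost is denoted **OPT**.

Massonnet (2013) obtains a 2-approximation for constant $K$ by balancing the two costs. Telha and Van Vyve reach $1+\epsilon$ for general $K$ with $O(\epsilon^{-2}\sigma^2\log^2\mathbf{OPT})$ calls. Cutting the horizon into short pieces is classical in discrete time; see Federgruen and Tzur (1994). We know of no work on our question, which places **ELS** in the local computation model of Rubinfeld et al. (2011). The closest result is by Compton, Mitrović and Rubinfeld (2023). It approximates interval scheduling on a horizon of length $N$ with $O(\epsilon^{-1}\log N)$ successor probes per query.

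On paths and interval graphs with given vertices, the deterministic cost of symmetry breaking is of order $\log^*$ [Cole and Vishkin (1986), Linial (1992), Konrad and Zamaraev (2018)]. For approximation on paths, randomness removes it [Czygrinow et al. (2008)]. Continuous time turns out to be different: the cost is exponential in $\log^*$, and randomness does not help.

The function $2^{\log^*}$ also governs private quasi-concave optimization [Cohen et al. (2023)]. Our doubling construction in Section 5 is modeled on the recursive lower bounds of that paper and of Bun et al. (2015). The Ramsey argument with rounded probabilities follows Alon et al. (2019).

**Summary.** Section 2 defines the oracles, the resolution $U$, and the *reach* of an algorithm, which is the number of cycles it looks away from the query. Section 3 constructs a discretization of the horizon that can be recovered from any starting time. Section 4 turns it into an approximation scheme. Sections 5 and 6 prove the lower bounds. Together they determine, for constant setup cost, small $\epsilon$ and $U\ge C/\epsilon$, the least possible value of $\max\{\text{calls},\text{reach}\}$ for a deterministic $(1+\epsilon)$-approximation. Up to constant factors it is
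$$\epsilon^{-2}+2^{(1\pm o(1))\log^*U}.$$

## 2 Preliminaries

### 2.1 Complexity of a local algorithm

A *local algorithm* receives $T$, the number $U$ of Section 2.3, and a query $t\in[0,T)$. It remembers nothing from other queries. For each instance there must be a single solution such that every query $t$ is answered by the first setup later than $t$, or by $T$ if there is none. The algorithm has *ratio* $\rho$ if this solution costs at most $\rho\,\mathbf{OPT}$.

We write $q$ for the maximum number of oracle calls per query. Other computation is not counted. A randomized local algorithm is a distribution over deterministic ones, with the same random choice used for all queries. Its ratio refers to the expected cost.

### 2.2 Oracles

Call $[s,t]$ *heavy* if $H(s,t)\ge\min_{[s,t]}K$. An interval containing a heavy interval is heavy. We use two oracles.

**Oracle 1.** Given $s$ and $c$, return the last $x\in[s,T]$ with $K(x)+H(s,x)\le c$, if one exists. We denote it by $S(s,c)$.

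**Oracle 2.** Given $s$, return $f(s)$, the least $t$ such that $[s,t]$ is heavy. Alternatively, return $g(s)$, the greatest $t$ such that $[t,s]$ is heavy. If no such time exists, the oracle reports failure.

Evaluating $H$, and finding the minimum and leftmost minimizer of $K$ on an interval, also count as one call each.

Oracle 1 is that of Telha and Van Vyve. Oracle 2 replaces their second oracle, which searches for a halving of $K$. It finds a root of the monotone function $H-\min K$, and for constant $K$ the map $f$ is Massonnet's balancing step. Our lower bounds use constant $K$, for which the halving oracle is trivial, so they cover the original oracles too.

### 2.3 Size of an instance

For $a\le s\le t$,
$$H(a,t)=H(a,s)+H(s,t)+\Big(\int_a^s h\Big)\Big(\int_s^t d\Big).\tag{1}$$
Let $\ell(s,t)$, the number of *cycles* in $[s,t]$, be the maximum number of heavy subintervals with disjoint interiors. Clearly $\ell(a,t)\le\ell(a,s)+\ell(s,t)+1$.

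Cycles measure the same thing as the size of Telha and Van Vyve,
$$\sigma=\min_{\{s_i\}}\sum_i\Big(1+\frac{H(s_i,s_{i+1})}{\min_{[s_i,s_{i+1}]}K}\Big).$$
Placing setups at $0,f(0),f(f(0)),\dots$ gives $\sigma\le2\ell(0,T)+2$. Conversely, each heavy interval has a setup in its interior or lies in a window, so (1) gives $\ell(0,T)\le\sigma$.

An algorithm has *reach* $r$ if there are at most $r$ cycles between the query and any time passed to or returned by an oracle. Here a failure of $f$ or $g$ counts as returning $T$ or $0$, respectively. Reach is thus a forecast horizon, extending to both sides. Compare the distinction between distance and volume in Rosenbaum and Suomela (2020).

The *resolution* $U\ge2$ is an integer such that every heavy interval has length at least $T/U$. One always exists. If $h\le\bar h$ and $d\le\bar d$, any $U\ge T(\bar h\bar d/2)^{1/2}$ will do. Throughout, $k=\log^*U$ is the number of times $\log_2$ must be applied to $U$ to reach a value at most $1$.

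### 2.4 Ladders

The *ladder of $z$* is the sequence
$$\dots<g(g(z))<g(z)<z<f(z)<f(f(z))<\cdots,$$
continued in both directions until the oracle fails. The intervals between consecutive points are its *cells*. They are heavy.

By the extremality of $f$ and $g$, every heavy interval contains a point of every ladder. Among $2n+1$ heavy intervals with disjoint interiors, $n+1$ are pairwise disjoint. Hence:

**(L)** An interval with at least $2n+1$ cycles contains $n+1$ points, and so $n$ cells, of every ladder.

Each cell has exactly one cycle, so counts of cells and of cycles agree up to constant factors.

## 3 A local discretization of the horizon

Rescale time so that $T=U$. Heavy intervals then have length at least $1$. We first identify some integers, the anchors, that can be recognized from every ladder.

For integers $a,b\ge0$, let $\beta(a,b)$ be the bit length of their exclusive or, with $\beta(a,a)=0$. This is the function behind Cole–Vishkin coloring. If $a,b,c$ is a monotone triple, then
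$$\beta(a,c)=\max\{\beta(a,b),\beta(b,c)\},\qquad \beta(a,b)\ne\beta(b,c)\ \text{ unless }a=b=c.\tag{2}$$

We define *clocks* on an interval $W$ recursively. The clock of depth $0$ is $x\mapsto\lfloor x\rfloor$. Let $\lambda$ be a clock of depth $j$, and let $\gamma\in\{0,\dots,U\}$ be an upper or a lower bound for its values on $W$. Then $x\mapsto\beta(\lambda(x),\gamma)$ is a clock of depth $j+1$.

By (2), clocks are monotone. The *jump* of $\lambda$ at an integer $z$ is $\beta(\lambda(z^-),\lambda(z))$. Again by (2), the largest jump in $(x,y]$ is $\beta(\lambda(x),\lambda(y))$. When positive, it occurs at a unique point, called the *top* of $\lambda$ on $(x,y]$.

Let $U_0=U$, and let $U_{j+1}$ be the bit length of $U_j$. Let $\kappa\ge1$ be the least index with $U_\kappa\le2$, so that $\kappa=k+O(1)$. Put $R=14\kappa+1$.

Let $z$ be an integer with ladder $(z_i)$, indexed so that $z_0=z$. We call $z$ an *anchor* if $z_{-R}$ and $z_R$ exist and some clock $\lambda$ of depth at most $\kappa$ on $[z_{-R},z_R]$ satisfies:

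- (a) $\lambda(z_i)\neq\lambda(z_{i+3})$ for $-R\le i\le R-3$;
- (b) $z$ is the top of $\lambda$ on $(z_{-1},z_1]$.

There are finitely many clocks, so $2R$ calls decide whether $z$ is an anchor.

**Lemma 3.1.** *Any $2^\kappa(4R+2)$ consecutive cells of the ladder of $0$ contain an anchor.*

*Proof.* Let $(x_i)$ be this ladder, and suppose that a stretch of $n_0=2^\kappa(4R+2)$ cells has no anchor. We construct nested stretches of $n_j$ cells, for $j\le\kappa$, with
$$n_{j+1}+4R\ge(n_j+4R)/2 .$$
The $j$-th stretch will carry a clock of depth $j$, with values in $\{0,\dots,U_j\}$, that takes distinct values at the points $x_i$. This gives $2<n_\kappa\le U_\kappa$, a contradiction.

For $j=0$, use $\lfloor x\rfloor$. Given the clock $\lambda$ on the $j$-th stretch, let $e_i=\beta(\lambda(x_i),\lambda(x_{i+1}))$. These numbers are positive, and consecutive ones differ.

Suppose that $e_{p-1}<e_p>e_{p+1}$ and that the stretch has at least $2R+1$ cells on each side of cell $p$. Let $z$ be the top of $\lambda$ on $(x_p,x_{p+1}]$. By (L), the points $z_{\pm R}$ exist and lie in the stretch. Also by (L), any three consecutive cells between them contain a cell of $(x_i)$, which gives (a). Finally, $x_{p-1}\le g(z)$ and $f(z)\le x_{p+2}$, which gives (b). Thus $z$ is an anchor, contrary to assumption.

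So, after discarding $2R$ cells at each end, the sequence $(e_i)$ first decreases and then increases. One of the two parts, say $[x_a,x_b]$, has at least $(n_j-4R)/2$ cells. If it is the decreasing part, the clock $\beta(\lambda(\cdot),\lambda(x_b))$ takes the values $e_a>\dots>e_{b-1}>0$ at $x_a,\dots,x_b$. If it is the increasing part, use $\lambda(x_a)$ instead. □

**Lemma 3.2.** *Let $(x_i)$ be any ladder. Every anchor is a point of the ladder or lies inside one of its cells. From the points $x_{p-7\kappa},\dots,x_{p+1+7\kappa}$ alone, one can compute at most $\kappa+1$ integers that include all anchors in $(x_p,x_{p+1})$. If one of these points does not exist, there is no such anchor.*

*Proof.* Let $z$ be an anchor. The heavy intervals $[z_{-1},z]$ and $[z,z_1]$ contain points of $(x_i)$, which proves the first statement.

Suppose $z\in(x_p,x_{p+1})$. Then $z_{-1}\le x_p$ and $x_{p+1}\le z_1$. Let $\lambda_j$ be a clock witnessing that $z$ is an anchor, obtained through $\lambda_0,\dots,\lambda_{j-1}$. By (b), $z$ is the top of $\lambda_j$ on $(x_p,x_{p+1}]$.

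Put $W_i=[x_{p-7(\kappa-i)},\,x_{p+1+7(\kappa-i)}]$. By (L), $W_0$ exists and lies in $[z_{-R},z_R]$. By (L) and (a), $\lambda_j$ is nonconstant on any seven consecutive cells of $W_0$. The same then holds for every $\lambda_i$ with $i\le j$.

We claim that, for $i<j$, the restriction of $\lambda_i$ to $W_i=[x_a,x_b]$ determines $\lambda_{i+1}=\beta(\lambda_i,\gamma)$ on $W_{i+1}$. Note that $b-a\ge15$. Suppose first that $\gamma$ lies on the side of $\lambda_i(x_b)$. Then
$$\lambda_{i+1}(x)=\max\{\beta(\lambda_i(x),\lambda_i(x_b)),\ \lambda_{i+1}(x_b)\}$$
is nonincreasing. For $x\le x_{b-7}$ it exceeds $\lambda_{i+1}(x_b)$, so it equals $\beta(\lambda_i(x),\lambda_i(x_b))$. Moreover, $\lambda_{i+1}(x_a)>\lambda_{i+1}(x_{a+7})$, so the top of $\lambda_i$ on $(x_a,x_b]$ lies in the first seven cells.

In the opposite case, the top lies in the last seven cells, and $\lambda_{i+1}(x)=\beta(\lambda_i(x),\lambda_i(x_a))$ for $x\ge x_{a+7}$. The position of the top tells us which formula applies, and the claim follows.

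Starting from $\lfloor x\rfloor$, apply this rule up to $\kappa$ times, stopping if neither case occurs. At each depth, record the top on $(x_p,x_{p+1}]$ if there is one. The resulting list does not depend on $z$ and contains $z$. □

We can therefore list all anchors in $n\ge 1$ consecutive cells of any ladder with $O(k^2n)$ calls, looking $O(k)$ further cells to each side.

The remaining step is discrete. We use the following consequence of Linial (1992). In a graph of maximum degree $\Delta$ with distinct identifiers in $\{0,\dots,U\}$, there is a deterministic rule for a maximal independent set in which membership depends only on the ball of radius $O(\Delta^2+\log^*U)$. In particular, a maximal matching of a path can be determined within radius $O(\log^*U)$.

**Lemma 3.3.** *Let $m$ be a power of two. There is a partition of $[0,T]$ into segments, grouped into blocks of consecutive segments, with the following properties.*

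1. *Every segment has at most one cycle, and all segments except possibly the first and last are heavy.*
2. *Every block has fewer than $2m$ segments, and at least $m$ unless it is the only block.*
3. *The block containing a given time, and its neighbors, can be found with $O(k^3m+k^32^k)$ calls and reach $O(km+k2^k)$.*

*Proof.* Join two anchors if the interval between them is not heavy. Lemma 3.2, applied to an anchor's own ladder, bounds the degree by $2\kappa+2$. Keep a maximal independent set, and add the times $0$ and $T$. By Lemma 3.1, consecutive kept points are $O(k2^k)$ cycles apart.

Between consecutive kept points $a<b$, insert the iterates $x=f(a),f(f(a)),\dots$ for as long as $x<b$ and $[x,b]$ is heavy. The resulting segments satisfy property 1. Their left endpoints, rounded up, are distinct and serve as identifiers.

Start with one segment per block. Suppose there are at least two blocks, each with between $a$ and $2a-1$ segments. Compute a maximal matching of the path of blocks. Attach each unmatched block to an adjacent matched pair, to the left if possible. Split each resulting group of at least $4a$ segments into two nearly equal parts. The new blocks have between $2a$ and $4a-1$ segments. Repeat until $a=m$ or a single block remains.

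The matchings look at most $\sum_aO(ak)=O(mk)$ segments away. Determining these segments requires the anchors in a further $O(k2^k+k^2)$ cycles. Each cycle costs $O(k^2)$ calls. □

## 4 A local approximation scheme

Let $\mathbf{OPT}(a,b)$ be the optimum of the instance restricted to $[a,b]$, including the setup at $a$. To solve short pieces we use the dynamic program over costs of Telha and Van Vyve, evaluated by on-line matrix searching.

We need the following result of Larmore and Schieber (1991). Let $E(i,j)$, for $0\le i<j\le N$, be distinct within each column. Suppose that, for $i<i'<j<j'$, the inequality $E(i',j)>E(i,j)$ implies $E(i',j')>E(i,j')$. Then all column maxima can be found with $O(N)$ evaluations, even if row $i$ is available only once the maxima of columns $1,\dots,i$ are known.

**Lemma 4.1.** *Given $[a,b]$, $\epsilon\in(0,1]$ and an integer $n\ge2\ell(a,b)+2$, a solution of cost at most $(1+\epsilon)\mathbf{OPT}(a,b)$ can be found deterministically with $O(n/\epsilon+n\log\log(nK_{\max}))$ calls. These calls depend only on the data in $[a,b]$.*

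*Proof.* If $s<s'<s''$ are consecutive optimal setups, then $[s,s'']$ is heavy, since otherwise deleting $s'$ would save cost. An optimum therefore has at most $n$ setups. Put $V=\mathbf{OPT}(a,b)-K(a)$. Placing setups along the ladder of $a$ shows that $V\le nK_{\max}$.

Let $\hat K=K$ on $[a,b)$ and $\hat K(b)=0$. Let $\hat S(s,c)$ be the last $x\in[s,b]$ with $\hat K(x)+H(s,x)\le c$, or $-\infty$ if there is none. It equals $b$ if $H(s,b)\le c$, and otherwise it is obtained from Oracle 1. For $\delta>0$, define
$$T_0=a,\qquad T_j=\max\Big\{T_{j-1},\ \max_{i<j}\hat S(T_i,(j-i)\delta)\Big\}.$$

If $T_j=b$, backtracking gives a solution of cost at most $K(a)+j\delta$. Conversely, charge each optimal window $[s,s']$ the amount $H(s,s')+\hat K(s')$, rounded up to a positive multiple of $\delta$. Since $H(s,s')$ is nonincreasing in $s$, induction shows that $T_j$ has reached each optimal setup by the time $j\delta$ equals the accumulated charge. Thus $T_j=b$ for some $j\le V/\delta+n$.

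We next show that $T_1,\dots,T_N$ cost $O(N)$ calls. Put
$$G_i(x)=i\delta+H(T_i,x)+\hat K(x),\qquad x_{ij}=\hat S(T_i,(j-i)\delta).$$
So $x_{ij}$ is the last $x\in[T_i,b]$ with $G_i(x)\le j\delta$. Let $E(i,j)=(x_{ij},-G_i(x_{ij}),i)$, or $(-\infty,0,-i)$ if $x_{ij}=-\infty$, and order these triples lexicographically.

Suppose $i<i'$ and $E(i',j)>E(i,j)$. Then $x=x_{i'j}$ is finite and $G_{i'}(x)\le G_i(x)$. By (1), $G_{i'}\le G_i$ on all of $[x,b]$. Now let $j'>j$. If $x_{ij'}<x$, then $x_{i'j'}>x_{ij'}$. Otherwise $G_{i'}(x_{ij'})\le G_i(x_{ij'})\le j'\delta$, so $x_{i'j'}\ge x_{ij'}$, and a tie is resolved in favor of $i'$. Hence matrix searching applies.

It remains to choose $\delta$. *Test* a value $c$ by taking $\delta=c/n$ and $N=2n$, and checking whether $T_N=b$. The test succeeds if $V\le c$ and fails if $V>2c$. By doubling and then bisecting the exponent, $O(\log\log(nK_{\max}))$ tests find a successful $c=2^i$ such that $i=0$ or $c/2$ fails. Then $V\le2c$ and $c\le2\,\mathbf{OPT}(a,b)$. A final run with $\delta=\epsilon c/(2n)$ and $N=\lceil4n/\epsilon\rceil+n$, stopped at the first $j$ with $T_j=b$, has error at most $n\delta\le\epsilon\,\mathbf{OPT}(a,b)$. □

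We can now describe the scheme, Algorithm **1**. Let $m$ be the least power of two with $m\ge2+6/\epsilon$, and take the blocks of Lemma 3.3. The *cuts* are $0$, $T$, and the leftmost minimizer of $K$ in each block with at least $m$ segments. On query $t$, find the consecutive cuts $a\le t<b$. Apply Lemma 4.1 to $[a,b]$ with $n=16m$ and accuracy $\epsilon/3$. Return the first setup after $t$ in this solution, or $b$ if there is none.

**Theorem 4.1.** *For $0<\epsilon\le1$, Algorithm **1** is a deterministic local algorithm with ratio $1+\epsilon$. With $k=\log^*U$, it makes*
$$O\big(\epsilon^{-2}+\epsilon^{-1}\log\log K_{\max}+k^32^k\big)$$
*calls and has reach $O(k/\epsilon+k2^k)$.*

*Proof.* Neither the cuts nor the solutions of the pieces depend on the query, so the answers describe one solution. A piece meets the interiors of fewer than $4m$ segments. It therefore has fewer than $8m$ cycles, and $n=16m$ is valid.

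Consider a heavy segment $I$ and an optimal solution. Either $I$ contains a setup, which costs at least $\min_IK$, or $I$ lies in a window and its own holding cost is at least $\min_IK$. A setup belongs to at most two segments, and holding costs are superadditive by (1). Therefore
$$\sum_{I\text{ heavy}}\min_IK\le2\,\mathbf{OPT}.$$
Each block that supplies a cut has at least $m-2$ heavy segments. The setups at these cuts thus cost at most $2\,\mathbf{OPT}/(m-2)\le\epsilon\,\mathbf{OPT}/3$ in total.

Adding these setups to the optimum does not increase its holding cost. So the optima of the pieces sum to at most $(1+\epsilon/3)\mathbf{OPT}$, and the ratio is at most $(1+\epsilon/3)^2\le1+\epsilon$.

The bounds on calls and reach follow from Lemmas 3.3 and 4.1, using $k^3/\epsilon\le\epsilon^{-2}+k^6$. □

The plan is also stable under revisions of the data. Suppose that $d$, $h$ and $K$ are changed only inside an interval $I$, and that $U$ remains valid. Then the answer is unchanged for every query whose distance from $I$ exceeds the reach, since all its calls return the same values.

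## 5 Lower bounds in terms of the resolution

In this section $K\equiv1$ and $T=U$. The instances have rates that vary over a very large range. They are designed so that an exact oracle reveals only a few entries of a hidden list.

Take a *list* of integers $1\le p_1<\dots<p_N<p_{N+1}=U$ and a *period* $P\ge6$ with $N\ge8P$. *Slot* $i$ is $[p_i,p_{i+1})$, with $T$ assigned to slot $N$. Put $\varphi(x)=2^{-3^x}$ and
$$u_i=\varphi(p_i),\qquad y_i=\begin{cases}0&i\le P,\\1/u_{i-P}&i>P,\end{cases}\qquad a_i=\frac{u_iy_i}2 .$$
Then $u_i\le1/8$ and $u_{i+1}\le u_i^3$. For $i>P$ we have $a_{i+1}/a_i\le u_{i+1}/u_i^2\le1/8$ and $y_{i-1}\le y_i/64$. Consequently
$$v_i=\frac{a_i-a_{i+1}}{y_i-y_{i-1}}\in[u_{i+1},u_i].$$
For $i\le P$, put $v_i=u_i$.

Define continuous functions $u,y$ as follows. During the three thirds of $[p_i,p_i+1]$, first $u$ falls linearly from $u_i$ to $v_i$, then $y$ rises linearly from $y_{i-1}$ to $y_i$, and then $u$ falls linearly to $u_{i+1}$. Both are constant at all other times. Set $h=-u'$ and $d=y'$. Times before $p_1$ behave like $p_1$.

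We have
$$H(s,t)=u(s)\big(y(t)-y(s)\big)-\int_s^tu\,d ,$$
and a complete slot $i>P$ contributes $a_i-a_{i+1}$ to the integral. These contributions telescope. Hence, for $s$ in slot $i$ and $t$ in slot $j$, the value $H(s,t)$ is determined by the entries with indices within $1$ of $i$, $j$, $i-P$ or $j-P$. If $i\le P$, we also need $p_1$ and $p_{P+1}$.

Considering the demand of slot $j-1$ for the second inequality, we obtain
$$H(s,t)\le u(s)y_j,\qquad H(s,t)\ge\tfrac12u(s)y_{j-1}\quad\text{if }j\ge i+3.\tag{3}$$
In particular,
$$H(s,t)<1\ \text{ if }j<i+P,\qquad H(s,t)\ge\frac{u_{i+1}}{2u_{i+2}}\ge2^i\ \text{ if }j\ge i+P+3.\tag{4}$$
So $U$ is a valid resolution, and a cycle spans about $P$ slots. Ordering every $P$ slots shows that $\mathbf{OPT}\le2N/P+2$.

A *lookup* of a real number $\xi$ *finds* the index $i$ of the last entry $p_i\le\xi$, with $0\le i\le N$. It returns the entries $p_{i+e+e'P}$ for $|e|\le5$ and $|e'|\le2$, reporting those that do not exist. It does not return $i$.

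**Lemma 5.1.** *Every oracle call can be answered with at most two lookups, by a procedure that knows neither $N$ nor $P$. The procedure also needs $p_1$ and $p_{P+1}$, but only if it finds an index at most $3P$. Each index found is within $P+2$ of the slot of a time passed to or returned by the call.*

*Proof.* For $H(s,t)$, look up $s$ and $t$. For $f(s)$ and $g(s)$, look up $s$. By (4), the answer is between $P$ and $P+3$ slots away, and the returned entries determine $H$ there.

For $x=S(s,c)$ with $c\ge1$, look up $s$, finding slot $i$. If $x$ lies in slots $i,\dots,i+2$, we can compute it. Otherwise, look up the number $\xi\ge1$ with $\varphi(\xi)=u(s)/(c-1)$, or $\xi=0$ if there is no such number. Let $i'$ be the index found. By (3), $H(s,\cdot)\le c-1$ up to slot $i'+P$. Also by (3), $H(s,\cdot)>c-1$ from slot $\max\{i,i'+P\}+3$ onwards. Thus $x$ lies in slot $i'+P+1$ or $i'+P+2$, or equals $T$, and the returned entries determine it. □

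Both lower bounds end with the same count. Let $Q$ be a set of indices in $(N/4,3N/4]$, and let $Z_i$, for $i\in Q$, be pairwise disjoint sets of slots. Call the query $p_i$ *separated* if its answer lies in a slot of $Z_i$ or is at least $p_{i+P+3}$. Then
$$\text{the cost of the solution is at least the number of separated queries.}\tag{5}$$
Indeed, answers of the first kind are distinct setups. A single answer of the second kind forces a holding cost of at least $2^{N/4}\ge N$, by (4).

We now construct a random list in $D$ levels, with parameters $M$ and $B$. Let $L_0=\{1,\dots,M\}$, each entry being its own *label*, and let $n_0=M$. Given $L_l\subseteq[1,n_l]$, put $n_{l+1}=B^{n_l+1}$ and choose intervals
$$[0,n_{l+1}]=I_0\supset I_1\supset\dots\supset I_{n_l+1}.$$
To choose $I_e$, divide $I_{e-1}$ into $B$ equal closed parts and pick one of the $B-2$ inner parts uniformly. The list $L_{l+1}$ consists of both endpoints of $I_e$ for all $e\in L_l$, each with the label of $e$.

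The labels of $L_{l+1}$ read as those of $L_l$ followed by their reversal. Thus $L=L_D$ consists of $2^D$ *runs*, alternately $1,\dots,M$ and $M,\dots,1$. We give it period $2M$.

For an interval $J$ of labels, let $L_l(J)$ be the sublist with labels in $J$. We give $L(J)=L_D(J)$ period $2|J|$. In both $L$ and $L(J)$, advancing by one period means moving to the same label two runs later.

Say that $\xi$ is *attached* to an entry $p$ of a list if the closed interval between $\xi$ and $p$ contains no other entry.

**Lemma 5.2.** *Let $\xi$ be a function of $L(J)$. The probability that $\xi\in[\min L(J),\max L(J)]$ but $\xi$ is not attached in $L$ to an entry of $L(J)$ is at most $2D/(B-2)$.*

*Proof.* Let $e_l=\max L_l(J)$. Successively for $l=0,\dots,D-1$, reveal the intervals $I_1,\dots,I_{e_l}$ of level $l$. This determines every $L_l(J)$ and $\xi$, while the next interval $I_{e_l+1}$ of each level remains uniform.

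Assume $\xi_D=\xi$ lies in the stated range. Let $\xi_l$ be the largest $e\le e_l$ such that $\xi_{l+1}$ belongs to the interval $I_e$ of level $l$. Inductively, $\xi_l\in[\min L_l(J),\max L_l(J)]$, and all $\xi_l$ are determined by what was revealed. The event $\xi_{l+1}\in I_{e_l+1}$ has probability at most $2/(B-2)$.

If none of these $D$ events occurs, then $\xi_{l+1}\in I_{\xi_l}\setminus I_{\xi_l+1}$ for all $l$. The integer $\xi_0\in J$ is attached to itself. If $\xi_l$ is attached to $e\in L_l(J)$, then $\xi_{l+1}$ is attached to the endpoint of $I_e$ on its own side. The lemma follows by induction. □

**Theorem 5.1.** *Suppose a randomized local algorithm for $K\equiv1$ and resolution $U$ has ratio $\rho$, makes $q\ge1$ calls and has reach $r\ge2$. Then*
$$\log^*U\le\log_2r+\log^*(qr\rho)+O(1).$$
*In particular, for fixed $\rho$, we have $\max\{q,r\}\ge2^{(1-o(1))\log^*U}$.*

*Proof.* For large constants $C_1,C_2$, take
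$$D=\lceil\log_2r\rceil+C_1,\qquad M=\lceil C_2q\rho\rceil,\qquad B=4D(2q+1)+2 .$$
The numbers $w_l=3(n_l+1)\log_2B$ satisfy $w_{l+1}\le2^{w_l}$. Hence $\log^*n_D\le D+\log^*(qr\rho)+O(1)$, and it suffices to rule out $U>n_D$.

Fix the algorithm's random choices. Query the entry $t=p_i$ of $L$ with label $b$ in run $c$, where $c$ is in the middle half of the runs. Put $J_s=[b-7s,b+7s]$, and assume $J_{2q+1}\subseteq[1,M]$. By Lemma 5.1, we may regard the execution as exactly $2q$ lookups followed by an answer.

Let $\xi_s$ be the $s$-th lookup that the algorithm makes for the same query on the instance $L(J_s)$. Let $\xi_{2q+1}$ be its answer on $L(J_{2q+1})$. Each $\xi_s$ is a function of $L(J_s)$. By Lemma 5.2, with probability at least $1/2$, every $\xi_s$ lying in the range of $L(J_s)$ is attached to an entry of $L(J_s)$. Assume this event.

The reach bound holds on each instance $L(J_s)$. By (4) and Lemma 5.1, all its lookups stay within $O(r)$ runs of $c$. For large $C_1$, they are more than eight runs from either end. So $\xi_1,\dots,\xi_{2q}$ do lie in their ranges, and the entries $p_1,p_{P+1}$ are never needed.

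We claim that the execution on $L$ makes the lookups $\xi_1,\dots,\xi_{2q}$ and answers $\xi_{2q+1}$. Suppose this holds before step $s$. An earlier lookup $\xi_{s'}$ finds in $L$ an entry whose label is within $1$ of $J_{s'}$. All entries it returns therefore have labels in $J_{s'+1}\subseteq J_s$, and it returns the same entries in $L(J_s)$. The executions on $L$ and on $L(J_s)$ thus coincide up to step $s$, proving the claim.

If the answer is less than $p_{i+P+3}$, it lies in the range of $L(J_{2q+1})$, so it is attached. Its slot then has a label within $14q+8$ of $b$ and belongs to one of the runs $c,\dots,c+3$. Let $Z_i$ be this set of slots. The query is separated with probability at least $1/2$.

Choosing labels $b$ at spacing $28q+17$ and runs $c$ at spacing $4$ makes the sets $Z_i$ disjoint, with $|Q|=\Omega(2^DM/q)$. By (5), the expected cost is $\Omega(2^DM/q)$, whereas $\mathbf{OPT}=O(2^D)$ for every list. Averaging over the algorithm's random choices gives $\rho=\Omega(M/q)$, which is false for large $C_2$. □

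Unrestricted reach does not remove the dependence on $U$. We use the bound of Erdős and Rado (1952). If the $\nu$-subsets of $\{1,\dots,U-1\}$ are colored with $c$ colors and $\log^*U\ge\nu+\log^*(cN)+O(1)$, then some $N$-set has all its $\nu$-subsets of one color.

**Theorem 5.2.** *A randomized local algorithm for $K\equiv1$ with ratio $\rho$, $q\ge1$ calls and arbitrary reach satisfies $\log^*U=O(q+\log^*\rho)$.*

*Proof.* Take $P=\lceil C_2q\rho\rceil$ and $N=C_1qP$ for large integer constants $C_1,C_2$. Queries will be entries of the list. Give the algorithm $p_1$ and $p_{P+1}$, and regard its answer as a final lookup. It sees at most $\nu=O(q)$ entries.

Its state consists of the set $A$ of entries seen and a *pattern* $\pi$, which records the rank in $A$ of each entry given or returned so far. There are $\nu^{O(\nu)}$ patterns. The next lookup is a random variable $\Phi_\pi(A)$, which we define to be $0$ for impossible states. Put
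$$\eta^{-1}=2(\nu+1)(2\nu+2)^{2q+1}.$$

Color each set $A'$ of at most $\nu+1$ integers by the values
$$\big\lfloor\Pr[\Phi_\pi(A'\setminus\{x\})<x]/\eta\big\rfloor,$$
indexed by $\pi$ and by the rank of $x$ in $A'$. Suppose $\log^*U$ exceeds a large multiple of $q+\log^*\rho$. Then there is a list of $N$ entries on which the color of $A'$ depends only on its size. To obtain it, color $(\nu+1)$-sets by the colors of all their initial segments, take a homogeneous set of size $N+\nu$, and drop its last $\nu$ elements.

Fix $\pi$ and a subset $A$ of this list. For each maximal sequence of consecutive entries outside $A$, with first entry $x$ and last entry $x'$, we have $\Pr[x\le\Phi_\pi(A)<x']\le\eta$. Thus, except with probability $(\nu+1)\eta$, the lookup finds $0$, $N$, the index of an entry of $A$, or the index just before one. Call such a lookup *tame*.

A tame lookup has at most $2\nu+2$ outcomes. For a fixed query $p_i$, at most $(2\nu+2)^{2q+1}$ states can therefore be reached by at most $2q$ tame lookups. A union bound over these states shows that all lookups, including the answer, are tame with probability at least $1/2$.

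In that case every index found has the form $i_0+e+e'P$, with $i_0\in\{0,N,i\}$ and $|e|,|e'|=O(q)$. Let $i\in(N/4,3N/4]$. For large $C_1$, an answer in slots $i,\dots,i+P+2$ must have $i_0=i$. Its slot is then congruent to $i+O(q)$ modulo $P$.

Choose queries in every third period, with residues spaced by a large multiple of $q$. The corresponding sets of slots are disjoint, and $|Q|=\Omega(N/q)$. By (5), the expected cost is $\Omega(N/q)$, while $\mathbf{OPT}=O(N/P)$. For large $C_2$ this contradicts the ratio. □

## 6 A lower bound in terms of the accuracy

The next instances are small perturbations of **EOQ**. Ordering near even times and ordering near odd times are almost equally good. A single answer commits the algorithm to one of the two.

**Theorem 6.1.** *There is a constant $C$ such that, for all sufficiently small $\epsilon$ and all $U\ge C/\epsilon$, every deterministic local algorithm with ratio $1+\epsilon$ makes $\Omega(\epsilon^{-2})$ calls. This holds for constant setup cost and arbitrary reach.*

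*Proof.* Take $K\equiv2$, $h=1-\psi'$ and $d=1+\psi'$, where $\psi\ge0$ and $|\psi'|\le1/2$. Heavy intervals have length at least $1$, so any $U\ge T$ is valid. With $\Lambda=t-s$, integration gives
$$H(s,t)=\tfrac12\Lambda^2+\Lambda\big(\psi(s)+\psi(t)\big)-\tfrac12\big(\psi(t)-\psi(s)\big)^2-2\int_s^t\psi .\tag{6}$$
The cost of a solution is therefore $2T-2\int_0^T\psi$ plus its *excess* $\sum_ie(s_i,s_{i+1})$, where
$$e(s,t)=\tfrac12(\Lambda-2)^2+\Lambda\big(\psi(s)+\psi(t)\big)-\tfrac12\big(\psi(t)-\psi(s)\big)^2 .$$
The difference $|\psi(t)-\psi(s)|$ is at most $\Lambda/2$ and at most $\psi(s)+\psi(t)$. Hence
$$e(s,t)\ge\tfrac12(\Lambda-2)^2+\tfrac34\Lambda\big(\psi(s)+\psi(t)\big).\tag{7}$$

Let $w$ be a large integer, $\eta=1/(32w)$ and $T=1200w$. Start with
$$\psi(t)=\eta+\tfrac12\max\{0,\operatorname{dist}(t,\mathbb Z)-\tfrac18\}.$$
Divide each *zone* $[n-\frac18,n+\frac18]$, for integers $0<n<T$, into $w$ *strips* of length $8\eta$. To *dent* a strip, let $\psi$ pass through the values $\eta,0,2\eta,\eta$ with slopes $\pm1/2$. This preserves its integral.

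Query $T/2$. Suppose the algorithm makes at most $w^2/128$ calls and answers $z$. A strip is *touched* if its interior contains a time passed to or returned by a call to $H$, $S$, $f$ or $g$. One of the $w$ strip positions is touched in at most $w/64$ zones. Choose a parity such that $z$ is at distance at least $1/2$ from all integers of that parity. In each zone of that parity, dent the strip in the chosen position unless it is touched.

By (6), $H$ is unchanged between times outside the dents. It is also strictly monotone in each argument. So every call returns the same value on the new instance, and the answer is still $z$.

For zones $n$ of the chosen parity, let $\tau_n$ be the point where the dent has, or would have, its bottom. These points are spaced exactly $2$ apart. The windows between them have total excess at most $4\eta\cdot w/64=1/512$. Including the first and last windows gives a solution of excess below $11$.

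We show that the algorithm's solution costs at least $\mathbf{OPT}+1/256$. This is clear if its excess is at least $12$, so assume otherwise. By (7), all its windows have length below $7$. Thus $z<T/2+7$ is a setup.

Outside the dents, $\psi\ge\eta$, and $\frac34\eta(T/2-7)>12$. So (7) forces a setup $a\le T/2$ and a setup $b>z$ that lie in dented strips.

The excess between $a$ and $b$ is at least $1/128$. This follows from (7) if some window there has $|\Lambda-2|\ge1/8$. Otherwise, the distance from the chosen parity class changes by less than $1/8$ per window. It goes from at most $1/8$ at $a$ to at least $1/2$ at $z$. At some setup it therefore lies in $[1/4,3/8]$. There $\psi\ge1/16$, and (7) again gives the bound.

Replace the setups between $a$ and $b$ by the points $\tau_n$ of the intermediate zones. The new excess between $a$ and $b$ is at most $1/512+O(\eta)$. For large $w$, this saves at least $1/256$.

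Since $\mathbf{OPT}=O(w)$, the ratio is $1+\Omega(1/w)$. Taking $w=\lfloor c/\epsilon\rfloor$ for a small constant $c$ proves the theorem. □

Theorems 4.1, 5.1 and 6.1 together give the characterization stated in the introduction.

## 7 Open Questions

For constant setup cost, we have determined the resources needed by deterministic local algorithms when calls and reach are both charged. Three gaps remain. If reach is free, the number of calls for a fixed ratio is only known to lie between $\Omega(\log^*U)$ and $2^{(1+o(1))\log^*U}$. Theorem 6.1 concerns deterministic algorithms, and sampling might improve the exponent of $1/\epsilon$. Finally, we do not know whether the term $\epsilon^{-1}\log\log K_{\max}$ is necessary when the setup cost varies.

## References

Alon, N., R. Livni, M. Malliaris, S. Moran. 2019. Private PAC learning implies finite Littlestone dimension. *STOC*.

Bun, M., K. Nissim, U. Stemmer, S. Vadhan. 2015. Differentially private release and learning of threshold functions. *FOCS*.

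Cohen, E., X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. 2023. Õptimal differentially private learning of thresholds and quasi-concave optimization. *STOC*. arXiv:2211.06387.

Cole, R., U. Vishkin. 1986. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* **70** 32–53.

Compton, S., S. Mitrović, R. Rubinfeld. 2023. New partitioning techniques and faster algorithms for approximate interval scheduling. *ICALP*. arXiv:2012.15002.

Czygrinow, A., M. Hańćkowiak, W. Wawrzyniak. 2008. Fast distributed approximations in planar graphs. *DISC*.

Erdős, P., R. Rado. 1952. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society* (3) **2** 417–439.

Federgruen, A., M. Tzur. 1994. The joint replenishment problem with time-varying costs and demands: efficient, asymptotic and ε-optimal solutions. *Operations Research* **42** 1067–1086.

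Konrad, C., V. Zamaraev. 2018. Distributed minimum vertex coloring and maximum independent set in chordal graphs. arXiv:1805.04544.

Larmore, L. L., B. Schieber. 1991. On-line dynamic programming with applications to the prediction of RNA secondary structure. *Journal of Algorithms* **12** 490–515.

Linial, N. 1992. Locality in distributed graph algorithms. *SIAM Journal on Computing* **21** 193–201.

Massonnet, G. 2013. Algorithmes d'approximation pour la gestion de stocks. Ph.D. thesis, University of Grenoble.

Rosenbaum, W., J. Suomela. 2020. Seeing far vs. seeing wide: volume complexity of local graph problems. *PODC*. arXiv:1907.08160.

Rubinfeld, R., G. Tamir, S. Vardi, N. Xie. 2011. Fast local computation algorithms. *Innovations in Computer Science*.

Telha, C., M. Van Vyve. 2014. Efficient approximation algorithms for the Economic Lot-Sizing in continuous time. CORE Discussion Paper 2014/16.

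Wagner, H. M., T. M. Whitin. 1958. Dynamic version of the economic lot size model. *Management Science* **5** 89–96.
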